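\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Lr}{L_{\mathrm{route}}}
\newcommand{\Lw}{L_{\mathrm{wire}}}

\title{Spare Switches Recover the Optimum\\ in Joint Routing and Switch Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint routing and switch placement asks for an on-chip network with at most $k$ switches that minimizes wirelength plus $\lambda$ times total route length. Its difficulty has been attributed to Steiner trees, but those are easy for fixed $k$. We ask how many switches a polynomial-time algorithm needs in order to do as well as the best design with $k$. For $k\le2$, minimum cuts give the exact optimum. For $k=3$, the problem is APX-hard, even without blockages. Spare switches remove this obstruction: for fixed $k$ and $\lambda$ and no blockages, we compute in polynomial time a design that costs \emph{no more than the $k$-switch optimum} and has $O(k\log(2+\lambda\Delta))$ switches, where $\Delta$ is the largest number of communication pairs at a terminal. For any sufficiently large fixed budget and number of blockages, we determine the trade-off up to constant factors. Unless $\mathrm P=\mathrm{NP}$, exactly matching the optimum takes $\Theta(\log\Delta)$ switches, and coming within a factor $1+\varepsilon$ takes $\Theta(\log(1/\varepsilon))$. If no terminal may both send and receive, the lower bounds hold with any power of the logarithm below one.
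\end{abstract}

\section{Introduction}

A network-on-chip joins initiators to targets through a small number of shared switches. Gailhard et al.~\cite{source} recently modeled its design as a geometric problem: place at most $k$ switches on a floorplan with blockages, and route every communication pair through them, at minimum combined wire and route length. They search for solutions by reinforcement learning, with budgets between two and five, and point to the NP-hardness of rectilinear Steiner trees~\cite{gj} as evidence of difficulty.

That evidence does not apply to a fixed budget. With $k$ switches there are only polynomially many relevant placements and ways to link the switches. What remains is to decide which switches each terminal is wired to. Each terminal pays for its own wires, yet the length of a route depends on the decisions at both ends. An additional switch lets nearby terminals share a wire, so it lowers the cost and may also simplify these decisions. This suggests a question: \textit{how many switches does a polynomial-time algorithm need in order to do as well as the best design with $k$ switches?}

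We answer it with algorithms and matching lower bounds:
\begin{itemize}[leftmargin=0.5cm]
\itemsep0em
\item No spare switch is needed for $k\le2$ (Proposition~\ref{prop:two}). For every $k\ge3$ the problem is APX-hard without blockages, and remains so with a small linear number of spare switches (Proposition~\ref{prop:three}).
\item Without blockages, $O(k\log(2+\lambda\Delta))$ switches suffice to match the optimum with no error, and $O(k\log(1/\varepsilon))$ suffice for a factor $1+\varepsilon$. With $b$ blockages, $k$ is replaced by $(k+b)^2$ (Theorem~\ref{thm:upper}).
\item The logarithms are necessary, already on one fixed arrangement of blockages (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}). In the worst case, the number of bits of accuracy attainable in polynomial time is proportional to the number of switches allowed.
\end{itemize}

\section{Related Work}

\noindent\textbf{Geometric network design.}
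With one initiator and no switch budget, the objective is that of uniform cost-distance Steiner trees~\cite{mmp}, for which constant-factor approximations are known~\cite{fhs,perner}. In the plane, Steiner forest has an approximation scheme~\cite{bkm}, and several buy-at-bulk problems have quasi-polynomial ones~\cite{czumaj}. These results allow any number of branch points. Prize-collecting Steiner forest is an earlier network design problem that is APX-hard both in the plane and on series-parallel graphs~\cite{bhm}.

\noindent\textbf{Hub location.}
The closest precedent for the threshold between two and three switches is due to Sohn and Park. When each terminal is assigned to exactly one hub, they showed that two hubs are tractable and three are NP-hard~\cite{sp2,sp3}, as for multiterminal cuts~\cite{dahlhaus}. Here a terminal may buy several wires, and distances come from a floorplan. Our two-switch algorithm uses the standard reduction from ordered labels to minimum cut~\cite{pr,sf}.

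\noindent\textbf{Resource augmentation.}
Opening extra facilities is a classical relaxation of $k$-median~\cite{lv}. We borrow exponential grids from coresets~\cite{hm}, the counting of relevant scales from well-separated pair decompositions~\cite{ck}, and the merging of wires from rectilinear arborescences~\cite{rshs}. Our rounding uses one shared random threshold~\cite{btv}, and its guarantee is Lagrangian in the sense of~\cite{jv}.

In $k$-median, clients choose independently once the facilities are placed, so a fixed budget is easy. In the present problem the choices interact. We know of no earlier bounds on the number of extra switches needed to overcome the resulting hardness.

\section{Problem Formulation}

\noindent\textbf{Notations.}
We write $\|\cdot\|$ for the $\ell_1$ norm. The \emph{dominant direction} of a nonzero vector $v$ is a vector $e\in\{(\pm1,0),(0,\pm1)\}$ with $e\cdot v\ge\|v\|/2$. Ties are always broken by a fixed rule. All input numbers are rational.

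\subsection{Problem Setting}

We use the model of~\cite{source}. A floorplan is a rectangle $\Omega$ with $b$ axis-parallel rectangular blockages, which may overlap. Its \emph{free space} is $\Omega$ minus the interiors of the blockages, and $d$ denotes rectilinear distance in the free space.

There are $n$ \emph{terminals}, the initiators $\mathcal I$ and the targets $\mathcal T$, and a set $\mathcal R\subseteq\mathcal I\times\mathcal T$ of pairs of distinct terminals. Terminals may share a position, and each belongs to some pair. The \emph{fan-out} $\Delta$ is the largest number of pairs containing one terminal. Our algorithms allow $\mathcal I$ and $\mathcal T$ to overlap. We say that an instance has \emph{disjoint roles} if they do not.

A \emph{network} consists of switches in the free space, \emph{links} between switches, and \emph{access wires} between terminals and switches. A connection between $u$ and $v$ has length $d(u,v)$. A route for a pair is a path between its terminals whose interior vertices are all switches. It therefore uses exactly two access wires.

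\subsection{Objective}

Let $\Lw$ be the total length of all connections, and $\Lr$ the sum over $\mathcal R$ of the lengths of shortest routes. For a parameter $\lambda>0$, the cost of a network is
\[
J=\Lw+\lambda\Lr ,
\]
which is infinite if some pair has no route. We write $\OPT_k$ for the least cost with at most $k$ switches and assume it is finite. The minimum is over all networks, however they are constructed. The only result of~\cite{source} that we use is the following version of Hanan's theorem~\cite{hanan}.

\begin{proposition}[{Hanan grid~\cite[Proposition 4.2]{source}}]\label{prop:hanan}
For every budget, some optimal network has each coordinate of each switch equal to the corresponding coordinate of a terminal or of a blockage corner.
\end{proposition}

\section{Method}

\textbf{Overview.}
With two switches, the access wires can be optimized exactly. With more, we use spare switches to arrange that each terminal chooses from a nested sequence of sets of short wires. Nested choices can be optimized if we pay twice for those wires and once for everything else. The wire saved by sharing covers the second payment. All proofs are in Appendix~\ref{app:proofs}.

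\subsection{Two Switches}

\begin{proposition}[Two switches]\label{prop:two}
For $k\le2$ and any number of blockages, a network of cost $\OPT_k$ with at most $k$ switches can be computed in polynomial time.
\end{proposition}

\begin{remark}
This covers six of the 28 floorplans in~\cite{source}. It also applies to the route refinement step of that paper, in which each route through a newly split switch selects one of four alternatives. Treat the neighbors of the split switch as terminals. For a given placement, two minimum cuts then find the refinement of least immediate cost.
\end{remark}

\subsection{Nested Wiring Choices}

\begin{definition}[Template]
A \emph{template} consists of a set of switches, fixed links and access wires of total length $L_0$, and for each terminal $u$ a sequence $\emptyset=A_u^0\subseteq A_u^1\subseteq\dots\subseteq A_u^{q_u}$ of sets of optional access wires. A \emph{choice} $x$ adds $A_u^{x_u}$ for each $u$. We let $A(x)$ be the total length added, and put $J(x)=L_0+A(x)+\lambda\Lr$.
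\end{definition}

\begin{proposition}[Nested choices]\label{prop:nested}
Given a template, one can find in polynomial time a choice $x$ such that $J(x)\le J(x^\star)+A(x^\star)$ for every choice $x^\star$.
\end{proposition}

There is no loss on the route term. This matters because that term can be much larger than all the wire we are able to save.

\subsection{Bundling Access Wires}

Take an optimal network, and group the access wires that have similar lengths, start close together, and end very close together. Each group can share one long link, which its terminals reach by short wires. Only logarithmically many groups per switch need this treatment. To state the result, put
\[
\kappa=k\quad\text{if }b=0,\qquad\qquad \kappa=(k+b)^2\quad\text{if }b>0 .
\]

\begin{proposition}[Bundling]\label{prop:bundle}
For any integer $\Gamma\ge2$, one can list $n^{O(\kappa)}\Gamma^{O(\kappa^2)}$ templates, each in polynomial time and each with $O(\kappa\log\Gamma)$ switches, such that one of them has a choice $x^\star$ with
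\[
J(x^\star)+A(x^\star)\le(1+1/\Gamma)\,\OPT_k .
\]
If $\Gamma\ge\lambda\Delta$, the right-hand side can be replaced by $\OPT_k$.
\end{proposition}

\section{Implementation}

The algorithm lists the templates of Proposition~\ref{prop:bundle}, applies Proposition~\ref{prop:nested} to each, and returns the cheapest network found. Each template requires one linear program. The two propositions give the following guarantee, in which all hidden constants are absolute.

\begin{theorem}[Spare switches suffice]\label{thm:upper}
For any integer $\Gamma\ge2$, a network with $O(\kappa\log\Gamma)$ switches and cost at most $(1+1/\Gamma)\OPT_k$ can be computed deterministically in time $n^{O(\kappa)}\Gamma^{O(\kappa^2)}$ times a polynomial in the input size. If $\Gamma\ge\lambda\Delta$, its cost is at most $\OPT_k$.
\end{theorem}

Since $\Delta\le2n$, the exact guarantee takes polynomial time for fixed $k$, $b$ and $\lambda$, whatever the communication pattern.

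\section{Lower Bounds and Results}

\subsection{Hardness}

Fix any rational $\lambda>0$, such as the value $\frac12$ used in~\cite{source}. Constants in this section may depend on $\lambda$. In the problem $\mathrm{Gap}(k,m,\varepsilon)$, we are given an instance and a number $J_0$, and must distinguish
\[
\OPT_k\le J_0\qquad\text{from}\qquad \OPT_m>(1+\varepsilon)J_0 .
\]
Any algorithm that returns at most $m$ switches at cost at most $(1+\varepsilon)\OPT_k$ solves this problem.

\begin{proposition}[Three switches]\label{prop:three}
There is $\varepsilon_0>0$ such that the following problems are NP-hard, even with disjoint roles and $\Delta\le27$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\mathrm{Gap}(k,\lfloor(1+\varepsilon_0)k\rfloor,\varepsilon_0)$ without blockages, for every fixed $k\ge3$;
\item $\mathrm{Gap}(3,\infty,\varepsilon_0)$, when the number of blockages is unrestricted.
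\end{enumerate}
\end{proposition}

The next theorem places copies of a hard instance at many different scales. Any one switch is useful to only a constant number of them.

\begin{theorem}[Logarithmically many switches are needed]\label{thm:lower}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item There are constants $k,b,C$ such that, for every $m\ge k$, the problem $\mathrm{Gap}(k,m,2^{-Cm})$ is NP-hard on instances with at most $b$ blockages and $\Delta\le2^{Cm}$.
\item For every $\gamma>0$ there are constants $k,b,C$ for which the same holds with disjoint roles and with $Cm^{1+\gamma}$ in place of $Cm$.
\end{enumerate}
\end{theorem}

\subsection{Results and Discussion}

Theorems~\ref{thm:upper} and~\ref{thm:lower} combine as follows. The lower bounds pass to larger $k$ because $\OPT_k$ is nonincreasing.

\begin{corollary}[Tight trade-off]\label{cor:tight}
Assume $\mathrm P\ne\mathrm{NP}$, and fix sufficiently large $k$ and $b$. On floorplans with at most $b$ blockages, the least number of switches with which a polynomial-time algorithm can guarantee
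\begin{itemize}[nosep]
\item cost at most $(1+\varepsilon)\OPT_k$ is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$;
\item cost at most $\OPT_k$, for fan-out at most $\Delta$, is $\Theta(\log\Delta)$ as $\Delta\to\infty$.
\end{itemize}
\end{corollary}

The dependence on $k$ is also tight when there are no blockages and the fan-out is bounded by a constant $\Delta\ge27$. There, Theorem~\ref{thm:upper} and Proposition~\ref{prop:three}(a) show that matching $\OPT_k$ takes $\Theta(k)$ spare switches. By Proposition~\ref{prop:three}(b), no number of switches is enough if the blockages are unrestricted.

\subsection{Limitations}

The constants in Theorem~\ref{thm:upper} are large, and its running time is exponential in $\kappa$. Only the two-switch algorithm is meant for practical use. The proof of Theorem~\ref{thm:lower} uses overlapping blockages to form corridors, and we do not know whether the logarithm is needed without blockages. With disjoint roles, our lower bound falls short of the upper bound by an arbitrarily small power of the logarithm. We also do not know whether $(k+b)^2$ can be replaced by $k+b$.

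\section{Conclusion}

At a fixed budget, the hard part of joint routing and switch placement is the choice of access wires, and it becomes hard at three switches. Spare switches save enough wire to pay for making this choice approximately. For a fixed budget and number of blockages, logarithmically many of them recover the optimum, and in general fewer do not.

\section*{Reproducibility Statement}
No result depends on experiments or computation. Appendix~\ref{app:proofs} contains the proofs and states the published results they use.

\section*{AI Use Statement}
This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Two Switches by Minimum Cut}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
By Proposition~\ref{prop:hanan} we can try all placements, which settles $k=1$. For $k=2$, fix the switches $s_1,s_2$ and try both decisions about the link between them. Let $D=d(s_1,s_2)$ if it is present. Otherwise let $D\ge d(s_1,s_2)$ be so large that using it is never optimal.

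Give terminal $u$ the label $x_u=1$, $2$ or $3$ if it is wired to $s_1$ only, to both switches, or to $s_2$ only. The access wirelength is a sum of functions of single labels. For a pair $(u,v)$ put $w_i=d(u,s_i)+d(s_i,v)$ and $w_{ij}=d(u,s_i)+D+d(s_j,v)$. The triangle inequality gives $w_{12},w_{21}\ge\max(w_1,w_2)$. Hence the route length, as a function of $(x_u,x_v)$, is
\[
M=\begin{pmatrix} w_1&w_1&w_{12}\\ w_1&\min(w_1,w_2)&w_2\\ w_{21}&w_2&w_2\end{pmatrix}.
\]
The four differences $M_{i,j}+M_{i+1,j+1}-M_{i,j+1}-M_{i+1,j}$ are
\[
\min(w_1,w_2)-w_1,\quad \min(w_1,w_2)-w_2,\quad \max(w_1,w_2)-w_{12},\quad \max(w_1,w_2)-w_{21},
\]
and none is positive. In the binary variables $y_u=[x_u\ge2]$ and $z_u=[x_u\ge3]$, the route length is a quadratic polynomial with these differences as its quadratic coefficients. We enforce $z_u\le y_u$ by adding a large multiple of $z_u(1-y_u)$. A quadratic function of binary variables with no positive quadratic coefficient is minimized by one minimum cut~\cite{pr}.
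\end{proof}

\subsection{Rounding Nested Choices}

\begin{proof}[Proof of Proposition~\ref{prop:nested}]
Let $c_u(i)$ be the length of $A_u^i$. For a pair $(u,v)$, let $f_{uv}(i,j)$ be $\lambda$ times its route length when $x_u=i$ and $x_v=j$. Routes do not pass through other terminals, so this is well defined. The function $c_u$ is nondecreasing with $c_u(0)=0$, and $f_{uv}$ is nonincreasing in each argument.

Consider the linear program with a probability distribution $\mu_u$ on the options of each terminal, and a joint distribution $\mu_{uv}$ for each pair. We require $\mu_{uv}$ to have marginals $\mu_u,\mu_v$ and to be supported where $f_{uv}$ is finite. We minimize
\[
L_0+2\sum_u\mathbb E_{\mu_u}c_u+\sum_{(u,v)\in\mathcal R}\mathbb E_{\mu_{uv}}f_{uv}.
\]
The value is at most $J(x^\star)+A(x^\star)$ for every $x^\star$. If the program is infeasible, every choice has infinite cost and there is nothing to prove.

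Draw one uniform $\theta\in(0,1]$, and let $x_u$ be the largest $i$ with $2\mu_u(\ge i)\ge\theta$. Then $\Pr[x_u\ge i]\le2\mu_u(\ge i)$, so $\mathbb E\,c_u(x_u)\le2\,\mathbb E_{\mu_u}c_u$.

Fix a pair and a number $t$, and let $U=\{(i,j):f_{uv}(i,j)\le t\}$. Suppose $(x_u,x_v)\notin U$. By monotonicity, every $(i,j)\in U$ has $i>x_u$ or $j>x_v$. Thus
\[
\mu_{uv}(U)\le\mu_u(>x_u)+\mu_v(>x_v)<\theta/2+\theta/2=\theta .
\]
Consequently $\Pr[(x_u,x_v)\in U]\ge\mu_{uv}(U)$. As this holds for every $t$, we get $\mathbb E f_{uv}(x_u,x_v)\le\mathbb E_{\mu_{uv}}f_{uv}$.

So $\mathbb E J(x)$ is at most the value of the program. Only polynomially many choices arise as $\theta$ varies, and we return the best.
\end{proof}

\subsection{Construction of the Templates}

\begin{proof}[Proof of Proposition~\ref{prop:bundle}]
We first transform an optimal network into a template and a choice. We then show that the template belongs to a short list.

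\medskip\noindent\textbf{Rooms.}
Take an optimal network as in Proposition~\ref{prop:hanan}, and merge coincident switches. A \emph{room} is a closed rectangle, possibly degenerate, contained in the free space.

\begin{lemma}\label{lem:rooms}
From the positions of these switches one can compute rooms $X$, sets $S_X\subseteq X$ with $\sum_X|S_X|=O(\kappa)$, and an assignment of each terminal to a room containing it, with the following property. Some network with $O(\kappa)$ switches at known positions has cost at most $\OPT_k$ and wires each terminal assigned to $X$ only to $S_X$.
\end{lemma}

\begin{proof}
If $b=0$, use the single room $\Omega$. Otherwise draw the axis-parallel lines through the switches and through the corners of $\Omega$ and of the blockages. The free space is a closed union of faces of this grid. Put a switch at every free vertex. The room of a terminal is the closure of the relatively open face containing it, and $S_X$ is the set of its corners.

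We claim that some shortest path from a terminal $u$ to an original switch $s$ passes through a corner of its room. This is clear if $u$ is a grid vertex. Otherwise we use the standard fact that some simple shortest path runs along the drawn lines and the two lines through $u$~\cite{ll}. By symmetry, suppose it starts horizontally. If it starts along a drawn line, it meets a corner of the room. If not, it runs inside an open horizontal strip of the grid, turns at a drawn vertical line, and reaches the boundary of the strip. Moving vertically first and then along that boundary gives a free path of the same length through a corner.

Split each access wire at such a corner into an access wire and a link. The cost does not increase.
\end{proof}

We now modify each room separately and keep all existing links. Fix a room and write $S=S_X$. Distances within it are $\ell_1$ distances, and all new switches will lie in it. Put
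\[
\delta=2^{-9},\qquad \eta=\delta/\Gamma .
\]

\noindent\textbf{Remote and local wires.}
For a terminal $u$, let $a_u$ be its nearest point of $S$, and let $r_u=\|u-a_u\|$. Call $u$ \emph{remote} if $r_u>0$ and no $s\in S$ satisfies $\eta r_u\le\|s-a_u\|\le r_u/\delta$. Its \emph{cluster} is then
\[
K_u=\{s\in S:\|s-a_u\|<\eta r_u\}.
\]
The diameter of a cluster is smaller than its distance to the rest of $S$. Two clusters are therefore nested or disjoint, so there are at most $2|S|$ of them.

An access wire from a remote terminal to its cluster is \emph{remote}. Every other access wire of positive length $\ell$ is \emph{local}, and its \emph{level} is the integer $j$ with $2^j\le\ell<2^{j+1}$.

Cut the room into closed \emph{level-$j$ cells} by a square grid of spacing $\delta2^j$, and assign each terminal to one cell containing it at each level. Working downward from large $j$, choose nested sets $Z_j\supseteq Z_{j+1}$ such that $Z_j$ is a maximal subset of $S$ with pairwise distances at least $\eta2^j/8$. Each $s\in S$ is at distance less than $\eta2^j/8$ from its nearest point $z_j(s)\in Z_j$.

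A \emph{bundle} is a class of local wires $(u,s)$ with the same level $j$, the same level-$j$ cell of $u$, and the same $z_j(s)$.

\begin{lemma}\label{lem:count}
All possible local wires, whether or not present in the network, fall into $O(|S|\log\Gamma)$ bundles.
\end{lemma}

\begin{proof}
For a local wire $(u,s)$ of length $\ell$ we first find $s'\in S$ with
\[
\eta\ell/4\le\|s-s'\|\le2\ell/\delta .
\]
Since $r_u\le\ell$, we have $\|s-a_u\|\le2\ell$. If $\|s-a_u\|\ge\eta\ell/4$, take $s'=a_u$. Otherwise $r_u\ge\ell/2$ and $\|s-a_u\|<\eta r_u/2$. The wire is not remote, so $u$ is not remote. Hence some $s'$ has $\eta r_u\le\|s'-a_u\|\le r_u/\delta$, and this $s'$ works.

It follows that $z=z_j(s)$ and $z'=z_j(s')$ are distinct and less than $5\cdot2^j/\delta$ apart. Put $h=\lceil\log_2(80/(\eta\delta))\rceil=O(\log\Gamma)$. Points of $Z_{j+h}$ are at least $10\cdot2^j/\delta$ apart. So if $z\in Z_{j+h}$, then $z'\notin Z_{j+h}$, and $z'$ determines $z$.

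At level $j$ there are thus at most $2|Z_j\setminus Z_{j+h}|$ possible points $z$. Summing over $j$ gives at most $2h|S|$ pairs $(j,z)$. Each is compatible with $O(\delta^{-2})$ cells.
\end{proof}

\noindent\textbf{Trunks.}
In each bundle that has a wire in the network, choose one such wire $(u_0,s_0)$ as \emph{leader}. Put a switch, the \emph{port}, at the point $p$ of the cell nearest to $s_0$. Since $s_0$ is outside the cell, $p$ is on its boundary. Moreover $p$ lies on a shortest path to $s_0$ from every point of the cell. Split the leader at $p$, and call the link $ps_0$ the \emph{trunk}. At level $j$ its length is at least $(1-2\delta)2^j$.

Group the trunks by their end $s_0$ and by the dominant direction $e$ of $p-s_0$. In each group, sort them by length, $\ell_1\ge\ell_2\ge\cdots$, and pair the first with the second, the third with the fourth, and so on. Both trunks in the $i$th pair can pass through a new switch at $s_0+\frac12\ell_{2i}e$ without getting longer, and can share the link from there to $s_0$. This saves
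\[
\tfrac12(\ell_2+\ell_4+\cdots)\ \ge\ \tfrac14(\ell_2+\ell_3+\ell_4+\cdots).
\]
So we may credit $2^j/5$ to the leader of every level-$j$ trunk that is not first in its group.

Call a terminal \emph{frozen} if it owns the leader of a first trunk. There are at most $4|S|$ frozen terminals. They keep all their access wires, with leaders split as above, as fixed wires, and they get no options. Every other terminal with $r_u=0$ gets a fixed wire of length zero to $a_u$. It remains to replace the remote and local wires of unfrozen terminals.

\medskip\noindent\textbf{Replacing remote wires.}
Fix a point $c_K$ in each cluster $K$. Classify the unfrozen remote terminals $u$ by $K=K_u$ and by the dominant direction $e$ of $u-c_K$. There are at most $8|S|$ classes.

In each class that owns a remote wire, select one such wire $(u_0,s_0)$. Let $D$ be the diameter of $K$, and put a switch at
\[
g=s_0+\frac{D}{8\eta}\,e=s_0+64\,\Gamma D\,e .
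\]
For every $u$ in the class we have $D<2\eta r_u$, so
\[
e\cdot(u-s_0)\ge r_u/2-D\ge r_u/4\ge D/(8\eta).
\]
Thus $g$ lies on a shortest path from $u$ to $s_0$. Link $g$ to $s_0$, give every terminal of the class a fixed wire to $g$, and delete the remote wires of the class. Replace a deleted wire $(u,s)$ by the path $u,g,s_0,s$, adding the link $s_0s$ if necessary.

The selected wire is merely split at $g$. Each other deleted wire saves at least $64\Gamma D-2D$ in wirelength, even after paying for both $(u,g)$ and $s_0s$. Each route that used it grows by at most $2D$, which is at most $4\eta$ times the length of the deleted wire. If $\lambda\Delta\le\Gamma$, these detours cost at most $2\Gamma D$, which the saving covers.

We have not yet paid for $(u,g)$ when $u$ had no remote wire. Such a terminal has a local wire, of some level $j$, whose length is at least $(1/\delta-1)r_u$. Hence $\|u-g\|\le(1+\eta)r_u\le3\delta2^j$, and we charge this amount to that local wire.

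\medskip\noindent\textbf{Replacing local wires.}
Consider a level-$j$ cell assigned to some unfrozen terminal with a local wire of level $j$. Put switches at its corners, and link consecutive corners and ports along its boundary. This \emph{ring} has length at most $4\delta2^j$.

For each unfrozen terminal $u$ assigned to the cell, project $u$ onto each of the four sides, and take the nearest ring switch in each direction along that side. The wires from $u$ to these at most eight switches are its level-$j$ \emph{stubs}. They have total length at most $16\delta2^j$. Together with the ring, they give $u$ a shortest path to every port of the cell.

The options of $u$ are the sets of all its stubs up to a given level. They are nested, and the option for level $j$ has length at most $32\delta2^j$. In $x^\star$, the terminal $u$ takes the highest level of any of its local wires, or the empty option if it has none.

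Delete every local wire $(u,s)$ of an unfrozen terminal; for a leader, the trunk remains. Its routes now take a stub, the ring, the trunk to the leader's switch $s_0$, and a link $s_0s$. At level $j$ we have $\|s-s_0\|\le\eta2^j/4$, so each route grows by at most $\eta2^j$.

The deleted wire has credit at least $2^j/5$. Indeed, a non-leader saves its whole length, and an unfrozen leader was credited above. We charge it, in units of $\delta2^j$:
\begin{itemize}[nosep]
\item $4$ for the ring and $1$ for the link $s_0s$;
\item $64$ for twice the option of $u$, if this is a highest-level local wire of $u$;
\item $3$ for the wire $(u,g)$, if needed;
\item $1$ for the detours of its at most $\Delta$ routes, if $\lambda\Delta\le\Gamma$.
\end{itemize}
The total is at most $73\delta2^j<2^j/5$.

If $\lambda\Delta\le\Gamma$, every increase has been paid for, with the options counted twice. So $J(x^\star)+A(x^\star)\le\OPT_k$. Otherwise only the detours are unpaid. Each is at most $4\eta$ times the length of the access wire it replaces, so together they cost at most $4\eta\lambda\Lr\le\OPT_k/\Gamma$.

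\medskip\noindent\textbf{Listing the templates.}
There are $n^{O(\kappa)}$ placements of the $k$ original switches. A placement determines the rooms, clusters, cells and possible bundles. The template is then determined by the following data:
\begin{itemize}[nosep]
\item the links among the $O(\kappa)$ switches of Lemma~\ref{lem:rooms};
\item for each possible bundle and each remote class, whether it is used and, if so, its switch $s_0$;
\item which cells of used bundles have a ring;
\item the $O(\kappa)$ frozen terminals, and the set of switches to which each is wired.
\end{itemize}
By Lemma~\ref{lem:count}, there are $n^{O(\kappa)}\Gamma^{O(\kappa^2)}$ possibilities. Each bundle and each remote class adds $O(1)$ switches, so every listed template has $O(\kappa\log\Gamma)$ switches.
\end{proof}

\subsection{Hardness with Three Switches}

For a graph $G$, let $\beta(G)$ be the least number of edges left uncut by a bipartition. Both hardness proofs start from the inapproximability of maximum cut in cubic graphs~\cite{bk}: there is $\alpha\in(0,1)$ such that, given a cubic graph $G$ on $N$ vertices and a number $q$, it is NP-hard to distinguish
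\begin{equation}\label{eq:gap}
\beta(G)\le q\qquad\text{from}\qquad\beta(G)\ge q+\alpha N .
\end{equation}
We may assume that $0\le q\le 3N/2-\alpha N$ and that $N$ exceeds any given constant. We also need to draw graphs with blockages.

\begin{lemma}[Corridors]\label{lem:corridor}
Every connected planar graph of maximum degree four with positive rational edge lengths is isometric to a component of the free space of a floorplan. The floorplan can be built in time polynomial in the input size and in the ratio of the longest to the shortest edge.
\end{lemma}

\begin{proof}
Such a graph has a crossing-free rectilinear drawing on a grid of polynomial size~\cite{valiant}. Scale it so that every edge is shorter than prescribed. Bring each edge to its exact length by inserting a serpentine in a small box that meets no other edge. Enclose the drawing in a larger rectangle. Inside that rectangle, the complement of the drawing is an open union of faces of a rectangular grid. Cover each such face by the open rectangle formed by it and all faces whose closure contains it. These rectangles avoid the drawing, and they are the interiors of the blockages.
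\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Discard any $K_4$ components of $G$, adjusting $q$. By Brooks' theorem we can then color $G$ properly with $\mathbb Z_3$ in polynomial time~\cite{lovasz}. Orient each edge from color $i$ to color $i+1$, and let $d^+(v)$ be the out-degree of $v$.

\medskip\noindent\textbf{A labeling problem.}
Create an initiator for each vertex. Create two targets for each edge, each paired with both ends of the edge. We call these $4N$ terminals \emph{variables}. For a vertex $v$ of color $i$, also create $6+2d^+(v)$ targets with fixed label $i$ and $9$ targets with fixed label $i+1$. These \emph{anchors} are paired only with $v$. The roles are disjoint and $\Delta\le27$.

Let $\mu$ be the least number of pairs with unequal labels, over all labelings of the variables by $\mathbb Z_3$. Changing the label of a vertex of color $i$ from $i+2$ to $i$ gains at least six anchor pairs and loses at most six other pairs. So we may assume its label is $i+x_v$ with $x_v\in\{0,1\}$.

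For an edge $u\to v$, it is optimal for both targets to copy the label of $u$. They then contribute $2(1-x_u+x_ux_v)$. The anchors of $v$ contribute $9+(2d^+(v)-3)x_v$. The sum is $12N-\sum_{uv}(x_u+x_v-2x_ux_v)$, and therefore
\[
\mu=\tfrac{21}2N+\beta(G).
\]

\noindent\textbf{Part (a).}
Take the sites $p_0=(-1,0)$, $p_1=(1,0)$ and $p_2=(0,-1)$, which are pairwise at distance $2$. Fix an integer $R\ge2+54\lambda$. Put all variables at $(0,R-1)$, at distance $R$ from every site. Put each anchor with label $i$ at $p_i$.

Suppose the switches are exactly the three sites. Every variable needs a wire of length $R$, and every route has length at least $R$ for each variable it joins. Let $C_0=\Theta(N)$ be the total of these unavoidable costs. Wiring the terminals according to an optimal labeling and building all three links costs $C_0+2\lambda\mu+6$.

Conversely, take any network on these switches, and label each variable by one of its wires. Consider a pair with unequal labels. If each of its variables has only one wire, its route is at least $2$ longer than counted in $C_0$. A variable with a second wire pays an extra $R\ge2\lambda\cdot27$, which covers all its pairs. So the cost is at least $C_0+2\lambda\mu$.

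For budget $k$, take $c=\lfloor k/3\rfloor$ copies of this construction and $k-3c$ further sites, all at integer points. Choose an integer $M>2c(C_0+24\lambda N+6)$, and keep the copies and further sites more than $M$ apart. At each of the $k$ sites, add $M$ new initiators, each paired with its own new target at the same point. These pairs cost nothing if the site has a switch. So
\[
\OPT_k\le c(C_0+2\lambda\mu+6)<M .
\]

Now take an optimal network for the budget $m=\lfloor(1+\varepsilon_0)k\rfloor$. By Proposition~\ref{prop:hanan}, its switches may be taken at integer points. Its cost is below $M$, so every site has a switch and no component serves two copies. At most $\varepsilon_0k\le5\varepsilon_0c$ copies use an additional switch. Hence
\[
\OPT_m\ge(1-5\varepsilon_0)\,c\,(C_0+2\lambda\mu).
\]
Since $C_0$ and $\mu$ are $\Theta(N)$, the gap in~\eqref{eq:gap} gives the claim for a small $\varepsilon_0$ depending only on $\lambda$.

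\medskip\noindent\textbf{Part (b).}
Start with a triangle $p_0p_1p_2$ whose edges have length $2$, and place the anchors as before. Give each edge target the color of the tail of its edge. Make each variable of color $i$ a separate vertex, joined to $p_i$ and $p_{i+1}$ by edges of length $R$. This graph is planar.

The optimal labeling above uses only these two labels for each variable. So three switches achieve cost $C_0+2\lambda\mu+6$. Conversely, take a network with any number of switches, and consider the edges of the graph that its connections cover entirely. Their length is at most $\Lw$, and they contain a path for each pair that is no longer than its route. Label each variable by one of its covered edges. The argument of part (a) again gives cost at least $C_0+2\lambda\mu$.

Finally, expand each $p_i$ into a path so that the graph stays planar and has maximum degree four. If these paths have sufficiently small inverse-polynomial length, the upper bound grows by at most $1$. The lower bound persists, since contracting the paths cannot increase a cost. Now apply Lemma~\ref{lem:corridor}.
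\end{proof}

\subsection{The Logarithmic Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We build a floorplan in which each pair has two shortest ways to be routed. A terminal can use both only by buying two wires, unless a switch is placed especially for it.

\medskip\noindent\textbf{The floorplan.}
Fix an integer $r\ge0$, on which constants may depend. Let $F$ consist of a hexagon, a triangle and $r$ four-cycles, joined in a chain by bridges so that the maximum degree is three. Each edge of $F$ has a sign $\sigma$ and a shift $c$. One edge of the hexagon has sign $-1$, and all other edges have sign $+1$. One edge of the $i$th four-cycle has a shift $c_i\in[0,\frac12]$, chosen later. All other shifts are zero.

Replace each vertex $i$ of $F$ by two \emph{doors} $i^+,i^-$, joined by a \emph{rung} of length $2$. Replace each edge $ij$ by two \emph{rails}: for $\tau=\pm1$, join $i^\tau$ to $j^{\sigma\tau}$ with length $10+\tau c$.

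A bridge yields a four-cycle, and a cycle with only positive signs yields a prism. Both are planar. For the hexagon, number the vertices $0,\dots,5$ so that the edge $\{5,0\}$ is negative. Draw rungs $0,\dots,5$ from top to bottom as a ladder, with the positive doors on the right. Draw the rail $5^+0^-$ around the right side and over the top. Draw the rail $5^-0^+$ up the left side, across the ladder between rungs $2$ and $3$, and up the right side.

Make the two crossings into vertices. They bisect the two rails of $\{2,3\}$, and they cut $5^-0^+$ into pieces of lengths $4,2,4$. All the parts are now planar and are glued in a chain along rungs. The whole graph is therefore planar, and it has maximum degree four.

For every edge $ij$ of $F$,
\begin{equation}\label{eq:doors}
d(i^\tau,j^{\sigma\tau})=10+\tau c,\qquad d(i^\tau,j^{-\sigma\tau})\ge11 .
\end{equation}
To check this, cut a path at the doors it visits. Every piece other than a rung has length at least $9$, so a path of length below $18$ has at most one such piece. Between doors of adjacent vertices of $F$, that piece is one of their rails, or a path of length $12$ between vertices $2$ and $3$ of the hexagon.

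Realize the graph by Lemma~\ref{lem:corridor}. In doing so, give each rung a short horizontal segment, and lengthen the two remaining parts separately so that this segment is in the middle. On it, leave free a small rectangle, \emph{room $i$}. Its local coordinates are $[-\rho,\rho]\times[0,\rho]$, with the origin at the midpoint of the rung and $x$ increasing toward $i^+$. Both $\rho\le\frac18$ and a bound on the number of blockages can be taken independent of the shifts. We extend the coordinate $x$ to the whole rung by arclength.

A point $(x,y)$ of room $i$ is at distance $1+y-\tau x$ from $i^\tau$. For an edge $ij$, call $u=(x,y)$ in room $i$ and $v=(x',y')$ in room $j$ \emph{tied} if $x'=\sigma(c-x)$. By~\eqref{eq:doors}, tied points are at distance $12+y+y'$, and both rails give shortest paths. A path through $i^\tau$ and then $j^{-\sigma\tau}$ is longer by at least $\frac34$.

\medskip\noindent\textbf{Tours.}
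A \emph{tour} is a closed walk $i_0,\dots,i_p=i_0$ in $F$, together with offsets $x_0,\dots,x_p=x_0$, such that consecutive offsets are tied and the product of the signs is $-1$. Offsets and shifts will be integer multiples of a unit $\xi$, fixed below.

We need $H$ tours, each of length at most $P$ and with all offsets and shifts at most $X\xi$ in absolute value. We also need each combination of a room and an offset to occur in at most $g=O(1)$ tours.

Fix a base vertex of $F$. For each cycle, form a loop that walks to the cycle along edges of sign $+1$ and shift $0$, goes around it, and returns the same way. Composing the maps $x\mapsto\sigma(c-x)$ gives:
\[
\begin{array}{l|ccc}
\text{loop}&\text{map on offsets}&\text{sign}&\text{length}\\\hline
\text{hexagon}&x\mapsto-x&-1&\text{even}\\
\text{triangle}&x\mapsto-x&+1&\text{odd}\\
i\text{th four-cycle}&x\mapsto x\pm c_i\ \text{(by direction)}&+1&\text{even}
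\end{array}
\]

For part (a), take $r=0$. For $h=1,\dots,H$, start at offset $h\xi$ and follow the hexagon loop and then the triangle loop. Only the offsets $\pm h\xi$ occur. So $P=O(1)$, $X=H$ and $g=1$.

For part (b), take $r\ge3$, an integer $T\ge1$, and $c_i=(3T)^{i-1}\xi$. The offsets $\sum_iz_ic_i$ are distinct for $z\in\{-T,\dots,T\}^r$. For each such $z$ with $\sum_iz_i=0$, start at its offset. Use the four-cycle loops to change $z$ into $-z$, one coordinate after another, and close the tour with the hexagon loop. These tours have even length, and
\[
H=\Theta(T^{r-1}),\qquad P=O(T),\qquad X=(3T)^r .
\]
A room and an offset leave $O(1)$ possibilities for the current loop, its direction and the position in it. Each possibility determines the vector at the start of that loop. This vector is either $-z$ or has the form $(-z_1,\dots,-z_{i-1},*,z_{i+1},\dots,z_r)$ with $i$ known. Since $\sum_iz_i=0$, it determines $z$. Thus $g=O(1)$.

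\medskip\noindent\textbf{The terminals.}
Given an instance $G,q$ of~\eqref{eq:gap}, put
\[
B=\lceil48P/\alpha\rceil,\quad Y=XB^H,\quad \xi=\rho/Y,\quad y_h=XB^h\xi,\quad t_h=\lceil1/\lambda\rceil XB^{2H-h}.
\]
The product $W=t_hy_h$ does not depend on $h$. For $1\le h\le H$ we have $y_h\le\rho$ and $\lambda\xi t_h\ge y_h$.

For each $h$, form $G_h$ by replacing every edge of $G$ with a path that follows tour $h$. Each vertex of $G_h$ inherits a room and an offset $x$, and each edge inherits a sign. The graph $G_h$ has $N_h\le2PN$ vertices.

For each vertex of $G_h$, place $t_h$ terminals at $(x,y_h)$ in its room. For each edge, pair all terminals at one end with all terminals at the other. We call these terminals \emph{layer $h$}. Every pair is tied. In part (b) each $G_h$ is bipartite, so the roles can be chosen disjoint. Write $\Lambda=\lambda\sum_{(u,v)\in\mathcal R}d(u,v)$.

\begin{lemma}\label{lem:labels}
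Declare some vertices of $G_h$ \emph{free} and label the others $\pm1$. Call an edge of sign $\sigma$ \emph{violated} if its ends have labels $\tau,\tau'$ with $\tau'\ne\sigma\tau$. The number of free vertices plus the number of violated edges is at least $\beta(G)$. Some assignment has at most $\beta(G)$ free vertices and no violated edge.
\end{lemma}

\begin{proof}
The signs along each path multiply to $-1$. So if both ends of an edge of $G$ have the same label, its path contains a free inner vertex or a violated edge. Since $G$ is cubic, its free vertices can then be labeled one at a time, each creating at most one more uncut edge. This proves the lower bound.

Conversely, take a maximum cut and free one end of each uncut edge. Extend the labels along each path from a labeled end, or from an arbitrary starting label if both ends are free.
\end{proof}

\noindent\textbf{The case $\beta(G)\le q$.}
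Put two switches in each room, at $(\pm X\xi,0)$, so that $k=2|V(F)|$. Link them along the rails, at total cost $O(1)$. Using Lemma~\ref{lem:labels}, wire the terminals of a vertex labeled $\tau$ to $(\tau X\xi,0)$, and those of a free vertex to both switches. Every route is then a shortest path. Each access wire in layer $h$ has length at most $y_h+2X\xi\le(1+2/B)y_h$. Therefore
\begin{equation}\label{eq:yes}
\OPT_k\le J_0:=\Lambda+(1+2/B)\,W\sum_{h=1}^H(N_h+q)+O(1).
\end{equation}

\noindent\textbf{The case $\beta(G)\ge q+\alpha N$.}
Take any network with at most $m$ switches, and realize each connection by a shortest path. A switch at $(x,y)$ in a room \emph{spoils} layer $h$ if $y_h/B<y<2y_h$, or if $x$ is at distance less than $\xi/2$ from an offset that tour $h$ uses in that room. Each switch spoils at most $g+2$ layers.

Fix an unspoiled layer $h$. Each of its access wires has length at least $(1-1/B)y_h$. For a switch in the same room this follows from the definition. A wire to any other switch must first descend to the floor of the room.

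Give a label to each terminal $u=(x,y_h)$ of the layer that has only one wire. If the wire reaches a door, use the sign of the first door it reaches. Otherwise the wire ends in the room or on its rung, at a coordinate $x_s$ with $|x_s-x|\ge\xi/2$. In that case use the sign of $x_s-x$.

If the first door on a route from $u$ disagrees with this label, the route wastes at least $2|x_s-x|\ge\xi$ before reaching it. The same holds at the other end. If both doors agree with the labels and those labels violate the edge, the route wastes at least $\frac34$. So every pair $(u,v)$ whose labels violate its edge has route length at least $d(u,v)+\xi$.

Let $D_h$ be the number of terminals in the layer with two or more wires, and $V_h$ the number of violating pairs. Choose one terminal uniformly and independently for each vertex of $G_h$, and declare the vertex free if that terminal has two or more wires. Taking expectations in Lemma~\ref{lem:labels} gives
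\[
D_h/t_h+V_h/t_h^2\ge\beta(G).
\]
Since $\lambda\xi t_h^2\ge W$, the access wires and detours of the layer cost at least
\[
(1-1/B)\,y_h(t_hN_h+D_h)+\lambda\xi V_h\ \ge\ (1-1/B)\,W\,(N_h+q+\alpha N).
\]

Sum over the unspoiled layers, add $\Lambda$, and compare with~\eqref{eq:yes}. Using $N_h+q+\alpha N\le4PN$, we obtain
\[
\OPT_m-J_0\ \ge\ WN\Bigl(\alpha H-\frac{12PH}{B}-4P(g+2)m\Bigr)-O(1).
\]
If $H\ge16P(g+2)m/\alpha$, this is at least $\alpha WNH/2-O(1)$.

\medskip\noindent\textbf{Choosing the parameters.}
We have $W\ge\rho$, $t_h=O(Y^2)$ and $P,H\le Y$. Hence $\Delta\le Y^{O(1)}$ and $J_0\le NY^{O(1)}$. For large $N$, the relative gap is therefore at least $Y^{-O(1)}$.

In part (a), the condition on $H$ holds with $H=O(m)$, and then $\log Y=O(m)$. In part (b) it holds with $T=O(m^{1/(r-2)})$. Then
\[
\log Y=O\bigl(T^{r-1}\log(2T)\bigr)=O\bigl(m^{1+2/(r-2)}\bigr),
\]
and we choose $r$ with $2/(r-2)\le\gamma$. For fixed $m$, all these parameters are constants, so the reduction takes polynomial time.
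\end{proof}

\end{document}
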